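# ON DENSITY CONTOURS THAT FORCE SMOOTH TUKEY DEPTH CONTOURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptically symmetrical distribution has smooth Tukey depth contours whatever its radial function is. We ask whether any other shape of homothetic density contours gives the same guarantee. In the plane none does. In each dimension $d\ge3$, every origin-symmetric shape sufficiently close to a sphere does. Closeness is measured in $C^4$ for $d=3$ and in $C^2$ for $d\ge4$, and neither order can be lowered by one. The $L^p$ sphere gives the guarantee for all $p$ near $2$ if $d\ge4$, and for no $p\in[1,\infty]$ other than $2$ if $d\le3$. Finally, every origin-symmetric convex body with smooth, positively curved boundary is a central section of a higher-dimensional body that gives the guarantee.

**Key Words and Phrases:** cone measure, depth contours, floating body, $L^p$ symmetry, smoothness, Tukey depth.

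## 1. INTRODUCTION

The theory of the Tukey depth (Tukey, 1975) is simplest for distributions $P$ on $\mathbb R^d$ such that

**(S)** every depth contour of $P$ at a level strictly between zero and the maximal depth is a $C^1$ hypersurface.

Under a mild condition on the support, such a distribution is determined by its depth (Kong and Zuo, 2010), whereas a general one is not (Nagy, 2021). Smoothness also governs the asymptotic normality of the sample depth (Massé, 2004; Gijbels and Nagy, 2016).

The survey of Nagy, Schütt and Werner (2019) describes two sources of examples. The first is symmetry of the characteristic function. It gives the elliptically symmetrical distributions and the $\alpha$-symmetric ones with $\alpha>1$ (see Chen and Tyler, 2004). The second is concavity. Meyer and Reisner (1991) treated uniform distributions on smooth, strictly convex, symmetric bodies, and Bobkov (2010) extended the underlying convexity theorem to a range of symmetric $s$-concave measures.

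In the opposite direction, Gijbels and Nagy (2016) found many bivariate distributions that violate (S). Most of them have densities

$$f(x)\propto\rho(\mathfrak C(x)),\tag{1}$$

where the contour function $\mathfrak C$ fixes the shape of the density contours and the radial function $\rho$ assigns heights to them. Their Proposition 3 states that for each planar $L^p$ norm with $p\ne2$, some $\rho$ destroys (S). This suggests the following question.

*Is the ellipsoid the only shape of density contours for which (S) holds with every radial function?*

We call such shapes *universal*. The answer is yes for $d=2$ and no for every $d\ge3$.

- In the plane, a universal star-shaped contour is a centred ellipse (Proposition 3).
- All even contour functions close to the Euclidean norm are universal, in the $C^4$ sense for $d=3$ and in the $C^2$ sense for $d\ge4$. Closeness in $C^3$, respectively $C^1$, is not enough (Propositions 4 and 5).
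- Some $L^p$ norm with $p\ne2$ is universal if and only if $d\ge4$, and then all $p$ near $2$ qualify (Propositions 6 and 7). Thus the result of Gijbels and Nagy extends to dimension three and no further.
- Every smooth, positively curved, origin-symmetric convex body is a central section of a universal body of sufficiently high dimension (Proposition 8).

The radial function is unrestricted, so the distributions in the positive results may be multimodal, have gaps in their support, or lack all moments. The concavity theorems do not reach such distributions. To our knowledge, no universal shape other than the ellipsoid was known.

Section 2 gives one necessary and one sufficient condition for universality. Sections 3 to 6 prove the four statements in turn, and Section 7 concludes.

## 2. UNIVERSAL CONTOUR FUNCTIONS

Let $d\ge2$. The depth $D(x;P)$ is the infimum of $P(H)$ over closed halfspaces $H\ni x$, and $D_\alpha=\{x:D(x;P)\ge\alpha\}$. The sets $D_\alpha$ are convex, so (S) says that they have just one supporting hyperplane at each boundary point. For standard facts on convex bodies we refer to Schneider (2014).

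A *contour function* $\mathfrak C$ is continuous, positively homogeneous of degree one, and positive off the origin. We write $K=\{\mathfrak C\le1\}$. A *radial function* is any measurable $\rho\ge0$ for which (1) defines a probability density.

**Definition.** A contour function is *universal* if the distribution (1) satisfies (S) for every radial function.

Universality is invariant under invertible linear maps. A vector with density (1) can be written as $X=\xi\Theta$ with independent factors (Fernández, Osiewalski and Steel, 1995). Here $\xi>0$ has density proportional to $t^{d-1}\rho(t)$. The vector $\Theta$ follows the *cone measure* of $K$, which is the radial projection onto $\partial K$ of the uniform distribution on $K$.

Put $G(u)=\mathsf P(\langle u,\Theta\rangle>1)$ and $\chi(y)=\mathsf P(\xi y>1)$. Then

$$F(u):=\mathsf P(\langle u,X\rangle>1)=\mathsf E\,G(\xi u)=\mathsf E\,\chi(\langle u,\Theta\rangle).\tag{2}$$

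We call $\rho$ a *test function* if it is $C^\infty$ with bounded support. In that case $\chi$ and $F$ are $C^\infty$, and

$$\nabla F(u)=|u|^{-1}\int_{\langle u,x\rangle=1}x\,f(x)\,dx\qquad(u\ne0).\tag{3}$$

### 2.1. A Necessary Condition

**Proposition 1.** *Suppose that (S) holds for all positive $C^\infty$ radial functions that are constant near zero. Then, for every radial function and every $c\ge0$, the function $cG+F$ is quasi-convex, that is, its sublevel sets are convex.*

*Proof.* The first step is the known link between smooth contours and floating bodies (Nagy, Schütt and Werner, 2019). Let $\rho$ be as in the hypothesis. The depth is continuous, its defining infimum is attained, and its maximum is at least $1/(d+1)$ (Donoho and Gasko, 1992).

Let $0<\alpha<1/(d+1)$. Through each point of $\partial D_\alpha$ passes a hyperplane cutting off mass $\alpha$. It supports $D_\alpha$ because $f>0$. By (S), all supporting hyperplanes arise in this way. Hence
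$$\{F\le\alpha\}=\{u:\langle u,x\rangle\le1\text{ for all }x\in D_\alpha\},$$
and $\min\{F,1/(d+2)\}$ is quasi-convex. By approximation in $L^1$, this holds for every radial function.

Now mix a given law of $\xi$, with weight $\varepsilon$, and the uniform laws on $[1-1/n,1]$ and $[0,1/n]$, with weights $\varepsilon c$ and $1-\varepsilon-\varepsilon c$. As $n\to\infty$, the corresponding functions (2) tend pointwise to $\varepsilon(cG+F)$. For small $\varepsilon$ this is below $1/(d+2)$, and quasi-convexity passes to pointwise limits. $\square$

All our negative results are deduced from Proposition 1. Each is therefore witnessed by a positive $C^\infty$ radial function that is constant near zero.

**Lemma 1.** *Let $\mathfrak C$ be a universal norm, differentiable at $x_0\in\partial K$, and let $u_0=\nabla\mathfrak C(x_0)$. Suppose that $d=2$, or that $\partial K$ is flat near $x_0$. Then for every test function*
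$$\int_{\langle u_0,x\rangle=1}(x-x_0)f(x)\,dx=0.$$
*In particular, the unit sphere of a universal norm has no flat piece of dimension $d-1$.*

*Proof.* Let $\langle v,x_0\rangle>0$. We have $G(u_0)=0$, and we claim that $G(u_0+sv)/s\to\infty$ as $s\downarrow0$. In the flat case, $G(u_0+sv)$ is bounded away from zero. If $d=2$, fix $L>0$. Points $x\in\partial K$ with $|x-x_0|\le Ls$ satisfy
$$\langle u_0+sv,x\rangle=1+s\langle v,x_0\rangle+o(s)>1.$$
Their cone measure is at least a fixed multiple of $Ls$, which proves the claim.

Suppose that $F(u_0+s_1v)<F(u_0)$ for some $s_1>0$. For small $c>0$, the function $\Psi(s)=(cG+F)(u_0+sv)$ satisfies $\Psi(s_1)<\Psi(0)$. By the claim, $\Psi(s)>\Psi(0)$ for small $s>0$. This contradicts Proposition 1.

Thus $\langle\nabla F(u_0),v\rangle\ge0$ whenever $\langle v,x_0\rangle>0$. So $\nabla F(u_0)$ is a multiple of $x_0$, and (3) gives the identity. If $f$ does not vanish on the hyperplane, the identity cannot hold for two points of one flat piece. $\square$

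### 2.2. A Sufficient Condition

Let $\mathfrak C$ be a strictly convex norm, $h(u)=\max_{x\in K}\langle u,x\rangle$ and $U=\{h=1\}$. For $u\in U$ and $v\in\mathbb R^d$, let $A,B,C$ be the densities on $0<y<1$ of the measures
$$\mathsf E\big[\langle v,\Theta\rangle^j;\ \langle u,\Theta\rangle\in dy\big],\qquad j=0,1,2.$$
For $m\in\mathbb R$ put

$$Q=-C'/y+2m\,(B/y-B')+m^2(2A-yA').\tag{4}$$

Second moments of sections are a classical tool for proving convexity of floating bodies and related sets (Meyer and Reisner, 1991; Berck, 2009). The purpose of (4) is to produce, on each line, one parametrization in which all dilates of $G$ are convex.

**Proposition 2.** *Suppose that $A,B,C$ and their derivatives in $y$ are continuous in $(u,v,y)$. Let $w:U\to\mathbb R^d$ be continuous with $\langle u,w(u)\rangle=1$. If $Q>0$ for all $u\in U$, $0\ne v\perp w(u)$, $y\in(0,1)$ and $m\in\mathbb R$, then $\mathfrak C$ is universal.*

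*Proof.* Take in (2) a variable $\xi$ with a smooth density concentrated near $1/y$. The first two derivatives of $F(u+sv)$ at $s=0$ are $\int\chi'B$ and $-\int\chi'C'$. Let $\xi\to1/y$. By rescaling and the continuity assumption, the derivatives converge uniformly for $s$ near zero. So $g(s)=G((u+sv)/y)$ is $C^2$ there, with $g'(0)=B(y)$ and $g''(0)=-C'(y)$.

Replacing $v$ by $v+mu$ turns $B$ into $B+myA$ and $C$ into $C+2myB+m^2y^2A$. In the direction $v+mu$ we therefore have

$$g''(0)+4m\,g'(0)=yQ.\tag{5}$$

Now let $u(s)=u_0+sv$ be a line missing the origin, and set
$$m(s)=\frac{\big\langle v,\,w\big(u(s)/h(u(s))\big)\big\rangle}{h(u(s))}.$$
By (5), for every $t>0$ the function $g_t(s)=G(tu(s))$ satisfies $g_t''+4mg_t'>0$ wherever $g_t>0$. The coefficient $m$ does not depend on $t$.

Introduce a parameter $\tau$ by $d\tau/ds=\exp(-4\int_0^sm)$. As a function of $\tau$, each $g_t$ is continuous, non-negative, and locally strictly convex where positive. Hence it is convex on the whole line. By (2), $F$ is convex in $\tau$, and strictly so where positive. On lines through the origin, $F$ is even and non-decreasing in the distance from the origin.

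Let $0<\alpha<1/2$. The function $F$ is continuous, vanishes at the origin and tends to $1/2$ along rays. It follows that $L=\{F\le\alpha\}$ is a strictly convex body with interior $\{F<\alpha\}$.

Halfspaces containing the origin have mass at least $1/2$. So $x\in D_\alpha$ if and only if $\langle u,x\rangle<1$ whenever $F(u)<\alpha$. Thus $D_\alpha$ is the polar body of $L$, and the polar of a strictly convex body has a $C^1$ boundary. $\square$

For the Euclidean norm and $w=u$ we have $A\propto(1-y^2)^{(d-3)/2}$ and
$$Q/A=|v|^2+m^2\Big(2+\frac{(d-3)y^2}{1-y^2}\Big).$$
This is always positive exactly when $d\ge3$, which explains the role of the dimension.

## 3. BIVARIATE DISTRIBUTIONS

No symmetry, convexity or differentiability is assumed in the next result.

**Proposition 3.** *A contour function on $\mathbb R^2$ is universal if and only if $\partial K$ is an ellipse centred at the origin.*

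*Proof.* The depth regions of a spherically symmetrical distribution are discs, so ellipses are universal. Conversely, let $\mathfrak C$ be universal and let $\rho$ be a test function.

*Symmetry.* The function $g(u)=\lim_{t\to\infty}F(tu)=\mathsf P(\langle u,X\rangle>0)$ is quasi-convex. Off the origin it is continuous and homogeneous of degree zero, with $g(u)+g(-u)=1$. Choose $u$ with $g(\pm u)=1/2$. For $v\ne0$,
$$g(v)\le\max\{g(u+\varepsilon v),\,g(-u+\varepsilon v)\}\to1/2\qquad(\varepsilon\downarrow0).$$
Hence $g=1/2$ off the origin. So $\int_\phi^{\phi+\pi}\mathfrak C(\cos t,\sin t)^{-2}dt$ does not depend on $\phi$, and differentiation shows that $\mathfrak C$ is even.

*Convexity.* Let $\tilde u$ be $u$ rotated by a right angle. As $t\to\infty$,
$$t\big(1/2-F(tu)\big)\to\int_{\mathbb R}f(s\tilde u)\,ds=\frac{\mathrm{const}}{\mathfrak C(\tilde u)}.$$
The limit is quasi-concave. So $K$ is convex and $\mathfrak C$ is a norm.

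*Reflections.* Let $x_0\in\partial K$ be a point of differentiability. In Lemma 1, let $\rho$ decrease to the indicator of $[0,t]$, where $t>1$. After rescaling, we find that the line $\mathbb Rx_0$ bisects the chords of $K$ parallel to the tangent at $x_0$.

We finish as in the classical Bertrand–Brunn characterization of ellipses. For infinitely many lines $\mathbb Rx_0$, the body $K$ is invariant under a linear reflection fixing that line. Its group of linear symmetries is compact and infinite. In suitable coordinates this group is a closed infinite subgroup of $O(2)$, so it contains all rotations. $\square$

This contains Proposition 3 of Gijbels and Nagy (2016), whose explicit example is for $p=4$.

## 4. NEARLY SPHERICAL CONTOURS

Let $\mathfrak C$ be a strictly convex norm that is $C^2$ off the origin. For $u\in U$, let $w\in\partial K$ be the point with $\langle u,w\rangle=1$, so that $u=\nabla\mathfrak C(w)$. For $\theta\in\partial K\cap u^\perp$ and $|y|<1$, define $R=R(y,\theta)>0$ by
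$$x=yw+z\in\partial K,\qquad z=R\theta.$$
Put $M_j=R^{d-2+j}(R-yR')$, where the prime denotes the derivative in $y$.

In the coordinates $(y,\theta)$ the cone measure is $M_0\,dy\,d\sigma$, where $\sigma$ is a multiple of the cone measure of $K\cap u^\perp$. Hence, for $v\perp w$,

$$A=\int M_0\,d\sigma,\qquad B=\int\langle v,\theta\rangle M_1\,d\sigma,\qquad C=\int\langle v,\theta\rangle^2M_2\,d\sigma.\tag{6}$$

The continuity required in Proposition 2 follows. Note that $R(y,-\theta)=R(-y,\theta)$, and likewise for $M_j$. If $v\ne0$, then $v$ is not parallel to $u$, so $\langle v,\theta\rangle$ does not vanish identically.

### 4.1. Dimension Three

**Proposition 4.** *There is $\varepsilon>0$ such that every even contour function on $\mathbb R^3$ with $\|\mathfrak C-1\|_{C^4(\mathbb S^2)}\le\varepsilon$ is universal. Every $C^3$ neighbourhood of the Euclidean norm contains a norm that is not universal.*

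*Proof.* For small $\varepsilon$, the function $\mathfrak C$ is a strictly convex norm and $(w,\theta)$ is within $O(\varepsilon)$ of an orthonormal pair. So $n(\phi)=\mathfrak C(w\cos\phi+\theta\sin\phi)$ is $\pi$-periodic and equals $1+O(\varepsilon)$ in $C^4$. Since $n(0)=1$ and $n'(0)=0$, both
$$\gamma=\Big(1+\frac{n^2-1}{\sin^2\phi}\Big)^{1/2}\qquad\text{and}\qquad n^2+nn'\cot\phi$$
equal $1+O(\varepsilon)$ in $C^2$.

Define an angle $\psi$ by $\cos\psi=\cos\phi/n$ and $\sin\psi=\gamma\sin\phi/n$. Then $\psi-\phi$ is $\pi$-periodic and $O(\varepsilon)$ in $C^2$. From $y=\cos\phi/n=\cos\psi$ and $R=\sin\phi/n$ we obtain
$$M_j=W_j(\psi)\sin^j\psi,\qquad W_j=\frac{\gamma^{-j}}{n^2+nn'\cot\phi}.$$
As functions of $\psi$, the $W_j$ are $\pi$-periodic and equal $1+O(\varepsilon)$ in $C^2$.

By pairing $\theta$ with $-\theta$ in (6), we may replace $W_0$ and $W_2$ by their even parts, and $W_1$ by its odd part. An odd $\pi$-periodic function vanishes at $0$ and $\pi/2$. After this replacement, therefore, $dW_0/d\psi$, $W_1$ and $dW_2/d\psi$ are all $O(\varepsilon\sin\psi\cos\psi)$ on $(0,\pi/2)$. Since $d/dy=-(\sin\psi)^{-1}d/d\psi$, formula (4) gives
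$$Q=\int\Big\{(2+O(\varepsilon))\langle v,\theta\rangle^2+O(\varepsilon)\,m\langle v,\theta\rangle+(2+O(\varepsilon))\,m^2\Big\}d\sigma>0,$$
and Proposition 2 applies.

For the second assertion, push the unit sphere slightly and smoothly outwards near a point with $x_1,x_3>0$, and near its antipode. Leave it unchanged near $\pm e_3$. By (3), for a suitable decreasing test function, $\nabla F(e_3)$ is not parallel to $e_3$. Fix $v$ with $v_3=1$ and $\partial_vF(e_3)<0$.

Next, lower the surface near $e_3$ by $Lr^4\beta(r/\delta)$, and modify it symmetrically near $-e_3$. Here $r^2=x_1^2+x_2^2$ and $\beta$ is a smooth cut-off equal to one near zero. This change is $O(L\delta)$ in $C^3$.

As $s\downarrow0$, the cap cut off by $e_3+sv$ projects onto a region whose boundary has $r^2\sim2s$. The lowering removes from this region a ring of area $8\pi Ls^2+o(s^2)$. It changes the density of the unnormalized cone measure there by $O(s^2)$. Thus
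$$3\operatorname{vol}(K)\,G(e_3+sv)=2\pi\big(1-|e_3+sv|^{-1}\big)-8\pi Ls^2+o(s^2).$$

Choose $c>0$ so that $\Psi(s)=(cG+F)(e_3+sv)$ has right derivative zero at $0$. By (2), as $\delta\to0$, both $c$ and $\partial_v^2F(e_3)$ have limits independent of $L$, and the first limit is positive. So for large $L$ and then small $\delta$, there is $s_1>0$ with $\Psi(s_1)<\Psi(0)$. A slight increase of $c$ preserves this inequality and makes the right derivative positive. Then $\Psi$ is not quasi-convex, and Proposition 1 completes the proof. $\square$

### 4.2. Dimensions Four and Higher

Put
$$a=\langle\nabla\mathfrak C(x),w\rangle\in[-1,1],\qquad b=\langle\nabla\mathfrak C(x),z\rangle=1-ya,\qquad\kappa=\nabla^2\mathfrak C(x)[w,w]\ge0.$$
Differentiating $\mathfrak C(x)=1$ gives $R'/R=-a/b$ and $x'=(w-ax)/b$. Since $\nabla^2\mathfrak C(x)x=0$, we get

$$a'=\frac\kappa b,\qquad M_j=\frac{R^{d-1+j}}b,\qquad M_j'=\frac{M_j}b\Big(\frac{y\kappa}b-(d-2+j)a\Big).\tag{7}$$

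With $\ell=\langle v,z\rangle$, formula (4) becomes

$$Q=\int\frac{M_0}b\Big\{d\,\frac ay\,\ell^2+2\Big(\frac by+(d-1)a\Big)\ell m+\big(2b+(d-2)ya\big)m^2-\frac\kappa b(\ell+ym)^2\Big\}d\sigma.\tag{8}$$

Let $\mathsf E_y$ denote the average over $\theta$ with weight proportional to $(M_0/b)\,d\sigma$.

We consider sequences of quadruples $(\mathfrak C,u,v,y)$ in a fixed dimension, with $0\ne v\perp w$ and $0<y<1$, and suppress the index. Limits and the symbols $o$, $O$, $\sim$ refer to the sequence and are uniform in $\theta$. Functions $\eta(\theta)\ge0$ are called *negligible* if $\mathsf E_y\eta\to0$ and $\mathsf E_y(\eta\ell^2)=o(\mathsf E_y\ell^2)$.

**Lemma 2.** *Let $d\ge4$, and suppose that one of the following holds with a negligible $\eta$.*

*(I) $\inf y>0$, $\ b\sim1-y^2$, $\ R(y)\sim R(-y)$, and $\kappa/b\le1+\eta$.*

*(II) $y\to0$, and there is $T=T(\theta)>0$ with $y^2T\to0$ such that*
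$$a(0)^2=o(T),\qquad\int_{-y}^y\kappa\sim2yT,\qquad\kappa(y)\le(1+o(1))T+\eta\inf_\theta T.$$

*Then, from some index on, $Q>0$ for all $m$.*

*Proof.* In case (I) we have $a=(1-b)/y=y+o(1)$. The weights and the values of $R$ at $\theta$ and $-\theta$ are asymptotically equal, so $(\mathsf E_y\ell)^2=o(\mathsf E_y\ell^2)$. The average of the braces in (8) is therefore at least
$$(d-1+o(1))\,\mathsf E_y\ell^2+\big(2(1-y^2)+(d-3)y^2+o(1)\big)m^2.$$
For $d\ge4$ the last coefficient is at least $1+o(1)$.

In case (II), the functions $b$, $R$ and $M_j$ tend to one on $[-y,y]$. By (7), $a=o(\sqrt T)$ there, and the total variations of $b$ and $M_j$ are $o(y\sqrt T)$. Hence
$$[M_1]_{-y}^y=o(y\sqrt T),\qquad[aM_2/b]_{-y}^y\sim2yT.$$
Pair $\theta$ with $-\theta$, using $a(y,-\theta)=-a(-y,\theta)$. The two terms of (8) that contain $1/y$ then contribute
$$\int\Big\{\frac d{2y}\langle v,\theta\rangle^2\,[aM_2/b]_{-y}^y+\frac my\langle v,\theta\rangle\,[M_1]_{-y}^y\Big\}d\sigma.$$
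Using the bound on $\kappa(y)$ and $y^2T\to0$, we find that a positive multiple of $Q$ is at least
$$(d-1+o(1))\,\mathsf E_y(T\ell^2)+(2+o(1))\,m^2.\qquad\square$$

To verify (I) we use $\varphi(\tau)=\mathfrak C(yw+\tau z)^p/p$ with an exponent $p>1$. It satisfies

$$\varphi'(0)=0,\quad\varphi'(1)=b,\quad\varphi(1)-\varphi(0)=\frac{1-y^p}p,\quad\varphi''(1)=y^2\kappa+(p-1)b^2.\tag{9}$$

**Proposition 5.** *For each $d\ge4$ there is $\varepsilon>0$ such that every even contour function with $\|\mathfrak C-1\|_{C^2(\mathbb S^{d-1})}\le\varepsilon$ is universal. Every $C^1$ neighbourhood of the Euclidean norm contains a norm that is not universal.*

*Proof.* If the first assertion fails, Proposition 2 gives a sequence with $\nabla^2(\mathfrak C^2/2)=I+o(1)$ and with $Q\le0$ for some $m$ at each index. Passing to a subsequence, we may assume that $\inf y>0$ or $y\to0$.

With $p=2$ we have $\varphi''\sim|z|^2$. So (9) gives $b\sim|z|^2\sim1-y^2$, and hence $R(y)\sim R(-y)$. If $\inf y>0$, it also gives $\kappa/b\to1$, and (I) holds. If $y\to0$, then $a\to0$ and $\kappa\to1$ on $[-y,y]$, and (II) holds with $T=1$. Both cases contradict Lemma 2.

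For the second assertion, remove two small opposite caps from the ball, round off the edges, and apply Lemma 1. $\square$

## 5. $L^p$ SYMMETRICAL DISTRIBUTIONS

For decreasing $\rho$ and $p\ne2$, the depth contours of an $L^p$ symmetrical distribution are not its density contours (Dutta, Ghosh and Chaudhuri, 2011). They may still be smooth. Proposition 5 does not decide this, because $\|\cdot\|_p$ does not tend to $\|\cdot\|_2$ in $C^2$.

**Proposition 6.** *For each $d\ge4$ there is $\varepsilon_d>0$ such that $\|\cdot\|_p$ is universal on $\mathbb R^d$ whenever $|p-2|<\varepsilon_d$.*

*Proof.* As before, it suffices to verify (I) or (II) along a sequence in which $p\to2$ from one side.

If random variables $r\in[0,1]$ satisfy $\mathsf P(r\le t)\le ct$ for all $t$, with $c$ fixed, then $r^{p-2}\to1$ in $L^2$. This applies with $c=6$ to $r=|\alpha+\tau\beta|/(|\alpha|+|\beta|)$, where $\tau$ is uniform on $[0,1]$. Hence, uniformly in $(\alpha,\beta)\ne0$,

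$$\int_0^1\Big||\alpha+\tau\beta|^{p-2}-(|\alpha|+|\beta|)^{p-2}\Big|\,d\tau=o\big((|\alpha|+|\beta|)^{p-2}\big).\tag{10}$$

In the sums below, terms whose squared factor vanishes are omitted.

*Step 1: the size of sections.* Put $\delta=1-y^2$ and $\mathcal E=\sum_i(y|w_i|+|z_i|)^{p-2}z_i^2$. By (10), $\int_0^1|\varphi''-\mathcal E|=o(\mathcal E)$. So (9) gives
$$b\sim\mathcal E\sim\delta.$$
As a function of $R$, the quotient $\mathcal E/R$ is increasing and is the same for $\theta$ and $-\theta$. Therefore $R(y)\sim R(-y)$.

*Step 2: the singularities for $p<2$.* Let $S=\{z\in u^\perp:yw+z\in K\}$, $\bar z_i=\max_S|z_i|$ and $\bar x_i=y|w_i|+\bar z_i>0$. Equip $u^\perp$ with the Euclidean norm given by $\|z\|_*^2=\delta^{-1}\sum_i\bar x_i^{p-2}z_i^2$. On $\partial S$,
$$\bar x_i^{p-2}z_i^2\le(y|w_i|+|z_i|)^{p-2}z_i^2\le\bar x_i^{p-2}\bar z_i^2\,(|z_i|/\bar z_i)^p.$$
By Step 1, $\bar x_i^{p-2}\bar z_i^2=O(\delta)$. Since $r^p-r^2\to0$ uniformly on $[0,1]$, we get $\|z\|_*\to1$ on $\partial S$.

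On $S$, the function $z\mapsto\|yw+z\|_p^p/\delta$ has Hessian at least $p(p-1)\|\cdot\|_*^2$. Its gradient on $\partial S$ is bounded, because its derivative along $z$ equals $pb/\delta$ and $S$ contains a ball of radius $1/2$ about the origin. So a cap of $S$ of height $\Delta$ has diameter $O(\sqrt\Delta)$.

Fix a unit direction. Let $\Lambda(t)$ be the volume of the slice of $S$ at height $t$, and $\Delta$ the distance from $t$ to the nearer end of its range. Then $\Lambda=O(\Delta^{(d-2)/2})$. Brunn's theorem says that $\Lambda^{1/(d-2)}$ is concave, so
$$|\Lambda'|\le(d-2)\Lambda/\Delta=O(1),$$
as $d\ge4$. Under the cone measure of $S$, the height has density $((d-2)\Lambda-t\Lambda')/((d-1)\operatorname{vol}S)$, which is thus bounded.

The weight in $\mathsf E_y$ is asymptotic to this cone measure. Two consequences follow under $\mathsf E_y$. First, $\max\ell^2=O(\mathsf E_y\ell^2)$. Second, the event $|x_i|\le t\bar x_i$ has probability $O(t)$: either $y|w_i|\ge2\bar z_i$, and then $|x_i|\ge\bar x_i/3$, or $\bar x_i\le3\bar z_i$, and $z_i/\bar z_i$ has bounded density. Hence
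$$\omega=\max_i(|x_i|/\bar x_i)^{p-2}\ge1$$
satisfies $\mathsf E_y(\omega-1)^2\to0$, and $\omega-1$ is negligible.

These bounds also justify the use of Section 4 for $p<2$ close to $2$. For each $\theta$, the function $a$ is absolutely continuous in $y$, and (7) holds almost everywhere. The function $\kappa\le\omega\sum_i\bar x_i^{p-2}w_i^2$ is bounded in $L^2(\sigma)$, locally uniformly in $(u,y)$. It is continuous except where some $x_i=0$, which is a $\sigma$-null set for each $(u,y)$. By the theorems of Fubini and Vitali, (6) may be differentiated under the integral and the derivatives are continuous. So (8), Lemma 2 and Proposition 2 apply.

For $p>2$ the norm is $C^2$, and we set $\omega=1$.

*Step 3: $\inf y>0$.* We have $\varphi''(1)\le(p-1)\omega\mathcal E$. By (9), $\kappa/b\le1+o(1)+O(\omega-1)$. Together with Step 1, this is (I).

*Step 4: $y\to0$.* Put $T=\sum_i(|\theta_i|+y|w_i|)^{p-2}w_i^2$. It is bounded for $p>2$ and at most $y^{p-2}$ for $p<2$, so $y^2T\to0$. At height $t\in[-y,y]$,
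$$\kappa=(p-1)(T_t-a^2),\qquad T_t=\sum_i|x_i|^{p-2}w_i^2.$$
Here $x=R(\theta+sw)$ with $s=t/R$, and both $R$ and $ds/dt$ tend to one. By (10), $\int_{-y}^yT_t\,dt\sim2yT$.

We claim that $a(0)^2=o(T)$. We know that
$$a(0)=\sum_i|\theta_i|^{p-2}\theta_iw_i,\qquad0=\langle u,\theta\rangle=\sum_i|w_i|^{p-2}w_i\theta_i.$$
So $a(0)\to0$. This suffices for $p<2$, where $T$ is bounded away from zero.

For $p>2$, let $Z$ take the value $w_i/(\theta_i\sqrt T)$ with probability $|\theta_i|^p$. Then $\mathsf EZ=a(0)/\sqrt T$, $\mathsf E(Z|Z|^{p-2})=0$ and $\mathsf EZ^2\le1$. Since $\sup_r\big|r-r|r|^{p-2}\big|/(1+r^2)\to0$, we get $\mathsf EZ\to0$, as claimed.

By (7), $a=a(0)+O(yT)=o(\sqrt T)$ on $[-y,y]$. Hence $\int_{-y}^y\kappa\sim2yT$. Finally, $\kappa(y)\le(1+o(1))T$ for $p>2$, while for $p<2$
$$\kappa(y)\le\omega\sum_i\bar x_i^{p-2}w_i^2\le(1+o(1))\,\omega\inf_\theta T.$$
Thus (II) holds. $\square$

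The restriction on the dimension is necessary.

**Proposition 7.** *Let $p\in[1,\infty]$ and $p\ne2$. If $\|\cdot\|_p$ is universal on $\mathbb R^d$, then $d\ge4$ and $1<p\le2d-4$.*

*Proof.* By Lemma 1 and Proposition 3, we have $1<p<\infty$ and $d\ge3$. Consider the points $x_0=(x_1,x_2,0,\dots,0)\in\partial K$ with $x_1,x_2>0$, and let $u_0=\nabla\mathfrak C(x_0)$.

There are such a point, a test function and $v\in\mathbb R^2\times\{0\}$ with
$$\langle v,x_0\rangle=1,\qquad\partial_vF(u_0)<0.$$
Otherwise, for every test function, $F$ would be constant on the arc traced by $u_0$. By dilation, $\langle u_0,X\rangle$ would have the same law along this arc. But its variance is $|u_0|^2\mathsf EX_1^2$, which is not constant when $p\ne2$.

Write $\Theta=((1-\|z\|_p^p)^{1/p}\Theta_0,z)$. Here $\Theta_0$ follows the planar cone measure, and $z\in\mathbb R^{d-2}$ is independent of it with density proportional to $(1-\|z\|_p^p)^{2/p-1}$. Put
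$$u_\varepsilon(s)=u_0+\varepsilon^{p-1}e_3+\varepsilon^psv.$$

Given $z=\varepsilon\zeta$, the event $\langle u_\varepsilon(s),\Theta\rangle>1$ confines $\Theta_0$ to a cap of height
$$\varepsilon^p\big(s+\zeta_1-\|\zeta\|_p^p/p+o(1)\big).$$
Since $(1-t)^{1/p}\le1-t/p$, the event is empty for $\zeta$ outside a bounded set independent of $\varepsilon$. The planar unit circle has positive finite curvature at $x_0$, so the measure of such a cap is asymptotic to a constant times the square root of its height. Therefore $\varepsilon^{2-d-p/2}G(u_\varepsilon(s))$ tends to a positive multiple of
$$\Gamma(s)=\int_{\mathbb R^{d-2}}\big(s+\zeta_1-\|\zeta\|_p^p/p\big)_+^{1/2}\,d\zeta.$$

Also, $\varepsilon^{-p}\{F(u_\varepsilon(s))-F(u_\varepsilon(0))\}\to s\,\partial_vF(u_0)$. Apply Proposition 1 with $c$ proportional to $\varepsilon^{2-d+p/2}$. In the limit, $\Gamma(s)-\beta s$ is quasi-convex for every $\beta>0$. As $\Gamma$ is non-decreasing, it lies below all its chords, so it is convex.

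As $s\to\infty$, $\Gamma(s)$ has order $s^{1/2+(d-2)/p}$. Convexity forces this exponent to be at least one, that is, $p\le2d-4$.

It remains to exclude $d=3$ with $1<p<2$. Let $s_0=1/p-1$, so that $\Gamma(s_0)=0$. Near $\zeta=1$, substitute $|\zeta|^p/p-\zeta-s_0=(p-1)r^2/2$. Inverting the Taylor series gives
$$\frac{d\zeta}{dr}=1-\frac{p-2}3\,r+\frac{(p-2)(2p-1)}{24}\,r^2+O(r^3).$$
Hence, as $t\downarrow0$,
$$\Gamma(s_0+t)=c_1t+c_2(p-2)(2p-1)t^2+o(t^2)$$
with $c_1,c_2>0$. The quadratic coefficient is negative, which contradicts convexity. $\square$

## 6. CONTOURS FAR FROM ELLIPSOIDS

The universal contours found so far are close to spheres. In high dimensions this is not necessary.

**Proposition 8.** *Let $K_0\subset\mathbb R^k$ be an origin-symmetric convex body whose boundary is $C^\infty$ with positive Gaussian curvature. For all sufficiently large $d$, there is a universal norm on $\mathbb R^d$ whose unit ball meets $\mathbb R^k\times\{0\}$ in $K_0$.*

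*Proof.* Write $K_0=\{\phi\le1\}$, where $\phi$ is even, $C^\infty$ and strongly convex, with $\phi(0)=0$. Such a function is obtained by smoothing the maximum of $\|x\|_{K_0}^2$ and $1/4+\varepsilon|x|^2$, and renormalizing. Put
$$K=\{(x,z)\in\mathbb R^k\times\mathbb R^{d-k}:\phi(x)+|z|^2\le1\}.$$
Let $H$ be the Hessian of $\phi(x)+|z|^2$ at the origin. We apply Proposition 2 with $w=H^{-1}u/\langle u,H^{-1}u\rangle$. The continuity assumption holds by Section 4.

*Reduction to a fixed dimension.* After a rotation of $z$, we may assume that $u,v\in\mathbb R^q$, where $q=k+2$, and that $|v|=1$. These pairs form a compact set independent of $d$. All bounds below are uniform in $u$, $v$ and $d$.

Let $\Phi$ be the restriction of $\phi(x)+|z|^2$ to $\mathbb R^q$. Integrating out the other coordinates shows that the first $q$ coordinates of $\Theta$ have density proportional to
$$(1-\Phi)_+^n\,J,\qquad n=\frac{d-q}2-1,\qquad J=1-\Phi+\frac{\langle x,\nabla\Phi\rangle}2.$$
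The function $J$ is smooth, even, and positive on $\{\Phi\le1\}$.

Let $x^*(y)$ minimize $\Phi$ on $\{\langle u,x\rangle=y\}$, and put $\Delta(y)=1-\Phi(x^*(y))$. The curve $x^*$ is smooth and odd, with derivative $w$ at zero. The function $\Delta$ is even and strongly concave, with $\Delta(1)=0$. In particular, $-\Delta'\ge cy$ on $[0,1]$, where $c$ denotes positive constants.

*The sectional moments.* On the hyperplane use polar coordinates $x=x^*+r\theta$, and define $t$, with the sign of $r$, by $t^2=\Phi(x)-\Phi(x^*)$. By strong convexity, $r$ is a smooth function of $(y,t,\theta)$ with $\partial_tr>0$. The integrals
$$I_j=\int_{\mathbb S^{q-1}\cap u^\perp}\langle v,r\theta\rangle^jJ(x)\,(r/t)^{q-2}\,\partial_tr\,d\theta$$
are even in $t$, as the substitution $\theta\to-\theta$ shows. Hence they are smooth functions of $(y,t^2)$ (Whitney, 1943), and so are $I_1/t^2$ and $I_2/t^2$. On $\{t^2\le\Delta\}$, the functions $I_0$ and $I_2/t^2$ are positive and even in $y$, while $I_1/t^2$ is odd in $y$.

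Up to a common constant, the sectional moments of $\langle v,x-x^*\rangle$ are $\int_0^{\sqrt\Delta}(\Delta-t^2)^nt^{q-2}I_j\,dt$. Substitute $t^2=\Delta\beta$. The weight becomes a beta density in $\beta$ with mean $\lambda=(q-1)/(d-1)$. With $\nu=(d-3)/2$, the three moments are therefore proportional to
$$\Delta^\nu a_0,\qquad\lambda\Delta^{\nu+1}a_1,\qquad\lambda\Delta^{\nu+1}a_2.$$
Here $a_0,a_1,a_2$ are averages of $I_0$, $I_1/t^2$, $I_2/t^2$ over $\beta\in[0,1]$, with respect to probability laws that do not depend on $y$. They keep the parities above and are bounded in $C^2[-1,1]$. Moreover $a_0,a_2\ge c$.

Put $\mu=B/A$ and $V=C-B^2/A$. Dropping the common constant,
$$A=\Delta^\nu a_0,\qquad\mu=\langle v,x^*\rangle+\lambda\Delta\frac{a_1}{a_0},\qquad V=\lambda\Delta^{\nu+1}\Big(a_2-\lambda\Delta\frac{a_1^2}{a_0}\Big).$$

*Positivity of $Q$.* An even function bounded in $C^2$ has derivative $O(y)$. Also $\lambda(\nu+1)=(q-1)/2$ and $v\perp w$. For large $d$ it follows that
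$$-\frac{yA'}A\ge c\,d\,y^2,\qquad-\frac{V'}{yA}\ge c,\qquad\mu'+\frac\mu y=O\Big(y+\frac1d\Big).$$
With $M=m+\mu/y$, formula (4) reads
$$\frac QA=-\frac{V'}{yA}+\Big(2-\frac{yA'}A\Big)M^2-2\Big(\mu'+\frac\mu y\Big)M.$$
For large $d$ we have $(\mu'+\mu/y)^2<c(2+c\,d\,y^2)$ for all $y\in(0,1)$. So the discriminant is negative and $Q>0$. $\square$

Taking for $K_0$ a smoothed cube of large dimension shows that the Banach–Mazur distance from a universal body to the Euclidean ball can be arbitrarily large.

## 7. CONCLUSION

Whether the shape of the density contours alone can secure smooth depth contours depends on the dimension. In the plane, the negative finding of Gijbels and Nagy (2016) holds for every star-shaped contour other than a centred ellipse. From dimension three on, there are infinite-dimensional families of non-elliptical models (1) in which (S) holds with a completely unknown radial function. From dimension four on, these include $L^p$ symmetrical models.

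The constants in Propositions 4 to 6 are not explicit, and we have not determined the exact set of universal exponents $p$ for $d\ge4$. We also do not know whether a universal body must be convex when $d\ge3$.
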